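# Which Fairness-Quality Trade-offs Can Be Computed Exactly? A Dichotomy for Clustering with Fixed Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hakim, Stoica, Papadimitriou and Yannakakis showed that, for fixed centers, the Pareto front between clustering cost and the imbalance of two groups can be computed in polynomial time. They asked whether other fairness objectives admit polynomial algorithms. We give a complete classification for mergeable fairness rules, that is, conditions on the group counts of a cluster that survive the merging of clusters. For any fixed number of groups, the front is computable in polynomial time if the fair clusters satisfy the delta-matroid exchange property, and it is NP-hard otherwise. This holds for the total and the maximum deviation from a rule, for all mergeable worst-cluster objectives, and for the $k$-median, $k$-means and $k$-center costs. The algorithm extends weighted matching to factor-critical sets that compete for a limited supply of auxiliary points.

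## 1 Introduction

A planner who assigns people to schools or clinics would like to know the least cost of every level of fairness. Hakim et al. [14] initiated the computation of this Pareto front. Their general algorithm is exponential in the number $k$ of centers. They also found polynomial algorithms for two objectives, the sum and the maximum of the clusters' deviations from a $1:1$ ratio, and they noted that the ratio $1:3$ is NP-hard. What separates the easy objectives from the hard ones was left open.

We show that a single property does. Suppose that we turn one fair cluster into another by adding and removing points. The problem is tractable exactly when, whichever change we make first, at most one more is needed to restore fairness.

### 1.1 Our contributions

Our main result is a dichotomy (Theorem 3.1). It covers every mergeable rule, with no assumption of convexity or symmetry and no bound on the size of minimal fair clusters. Both polynomial cases of [14] come from the single rule "the two counts are equal".

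We first describe the tractable rules explicitly (Theorem 3.3). Their fair clusters split into single points, pairs, and factor-critical sets, each of the latter accompanied by at most one extra point. We then give an exact algorithm for arbitrary assignment costs (Theorem 3.4), which is the main technical result. Every other mergeable rule encodes three-dimensional matching (Theorem 3.5).

Two consequences are proved in Appendix B.

- A polytope of allowed group proportions is tractable exactly when its vertices have coordinates in $\{0,\frac12,1\}$. In particular, the whole front for "no group has a majority" is computable for any fixed number of groups.
- For two groups, the sum of imbalances is the only tractable sum of convex, positively homogeneous penalties, up to scaling and an additive constant.

Here and below, "exactly" and "only" assume P $\ne$ NP.

### 1.2 Related work

Chierichetti et al. [7] used matching for $1:1$ fairness. Hardness is known for particular ratios and objectives [3, 12], and Boehmer and Koana [4] study the complexity of two particular rules. Algorithms for general proportions relax fairness [3], approximate the cost [9], or take time exponential in $k$ [2, 14].

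Our algorithm extends that of Edmonds [11]. Unweighted packing by edges and factor-critical graphs was solved in [8, 15]. From that work we take the idea of testing a blossom by removing one factor-critical set and matching the rest. Our factor-critical sets with an extra point resemble the propellers in Loebl and Poljak's classification of unweighted packing problems [18]. Weighted algorithms are known for restricted 2-matchings [19], simplex matching [1], and general factors [10, 17, 20]. In a general factor, each vertex constrains a single count.

Feder [13] showed that constraints other than delta-matroids lead to hardness in Boolean edge constraint satisfaction. Kazda, Kolmogorov and Rolínek [16] solved the unweighted problem for even delta-matroids and for the larger class of efficiently coverable ones. A recent preprint [21] works with weighted systems of even delta-matroids. Our tractable rules need not be even or coverable, already for two groups (Appendix B.3). We know of no earlier algorithm for their weighted problem.

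## 2 Preliminaries

There are $n$ points, each with one of $l$ attribute values, and $k$ centers $s_1,\dots,s_k$. The number $l$ is fixed and $k$ is part of the input. The *pattern* of a set of points is its vector of attribute counts in $\mathbb N^l$. We write $X+u$ and $X-u$ for adding and removing a point.

**Assignment problem and Pareto front.** An assignment $\phi$ partitions the points into clusters $C_1,\dots,C_k$, which may be empty. Its cost is $(\sum_u d^p(u,\phi(u)))^{1/p}$ for a fixed $p\in\{1,2,\dots,\infty\}$. The numbers $d^p(u,s_i)$, or $d(u,s_i)$ if $p=\infty$, are given as rationals. Computing the Pareto front means finding an assignment for each undominated pair of cost and unfairness values.

**Definition 2.1 (Mergeable rules).** A *rule* is a set $R\subseteq\mathbb N^l$, and a set of points is *fair* if its pattern lies in $R$. The rule is *mergeable* if $0\in R$ and $R+R\subseteq R$.

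**Fairness objectives.** Let $\mathrm{dev}_R(C)$ be the least number of points whose removal makes $C$ fair. Define
$$\mathrm{Total}_R=\sum_i \mathrm{dev}_R(C_i),\qquad \mathrm{Max}_R=\max_i \mathrm{dev}_R(C_i).$$
For $R=\{(m,m):m\in\mathbb N\}$, these are the sum and the maximum of imbalances.

We also consider $\mathrm{Worst}_g=\max_i g(C_i)$ for a *mergeable penalty*, meaning a function $g:\mathbb N^l\to\mathbb Q$ with $g(0)\le g(x)$ and $g(x+x')\le\max\{g(x),g(x')\}$. Its *level rules* $\{x:g(x)\le t\}$, for $t\ge g(0)$, are mergeable. Balance and Group Egalitarian [14] have this form. We assume that rules and penalties can be evaluated in time polynomial in the cluster size.

**Definition 2.2 (Exchange property).** A family of sets has the *exchange property* if, for all members $X,Y$ and all $u\in X\triangle Y$, there is $v\in X\triangle Y$, possibly equal to $u$, such that $X\triangle\{u,v\}$ is a member. A rule has this property if its fair sets do.

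**Long edges.** Let $h:2^N\to\mathbb R\cup\{\infty\}$. A *tilt* of $h$ is a function $h(X)+\sum_{u\in X}w_u$. A pair $\{X,Y\}$ with $|X\triangle Y|\ge3$ is a *long edge* if $X$ and $Y$ are the only minimizers of some tilt. It is *nested* if $X\subset Y$. We call $h$ *stable* if it has no long edge. Stable functions are the valuated delta-matroids of [6].

The *indicator* of a family is $0$ on its members and $\infty$ elsewhere. A penalty has a long edge if it has one on the subsets of some finite set of points. For a rule, we use the indicator of its fair sets.

## 3 Algorithms for Computing the Pareto Front

Complete proofs are in Appendix A.

### 3.1 The Dichotomy

**Theorem 3.1.** *Fix $l$ and $p$.*

1. *Let $R$ be a mergeable rule. The assignment Pareto fronts for $\mathrm{Total}_R$ and $\mathrm{Max}_R$ are computable in polynomial time if $R$ has the exchange property. Otherwise both are NP-hard to compute.*
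2. *Let $g$ be a mergeable penalty. The front for $\mathrm{Worst}_g$ is computable in polynomial time if every level rule has the exchange property. Otherwise it is NP-hard to compute.*

The objectives $\mathrm{Total}_R$ and $\mathrm{Worst}_g$ do not increase when clusters merge. For such objectives, Hakim et al. show that the assignment front for $\alpha$-approximate centers approximates the clustering front within a factor $2+\alpha$ in cost, with no loss in fairness [14, Theorem 3.4]. In our tractable cases, that approximation therefore takes polynomial time.

### 3.2 The Structure of Tractable Rules

Let $G$ be the graph whose edges are the fair pairs. A set $C$ is *factor-critical* if $C-u$ has a perfect matching in $G$ for every $u\in C$. Such a set is odd and induces a connected graph.

**Definition 3.2 (Basic sets).** A *token* is a point that is fair on its own. A *core* is a factor-critical set of at least three points, none of them a token. A *basic set* is a token, a fair pair, a fair core, or a fair set $C+j$ with $C$ a core and $j$ a token.

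For example, suppose that a cluster must have an even number of red points, except that an odd number of at least three is allowed when a blue point is present. Blue points are tokens, and red triples are cores that need one.

**Theorem 3.3.** *For a mergeable rule, the following are equivalent: (i) it has the exchange property; (ii) it has no nested long edge; (iii) every fair set is a disjoint union of basic sets.*

**Proof Sketch:** The main implication is (ii) $\Rightarrow$ (iii). We grow an alternating tree inside a minimal counterexample. The tree has more outer nodes than inner ones, and (ii) then supplies a way to extend it.

### 3.3 A Blossom Algorithm for Fair Assignment

Let $c_i(u)$ be the cost of assigning $u$ to center $i$, shifted so that $\min_i c_i(u)=0$. Add $n$ *dummy* tokens with zero costs, and let $V$ be the set of all points. There are three kinds of *parts*:

- an *exit*, which is a single token;
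- an edge of $G$;
- a *cored part* $C+j$ with $C$ a core, where either $j$ is a real token and $C+j$ is fair, or $j$ is a dummy and $C$ is fair.

A part $Q$ costs $c(Q)=\min_i\sum_{u\in Q}c_i(u)$, so exits are free. A *cover* of $U\subseteq V$ is a partition of $U$ into parts, and $\Phi(U)$ is the least cost of a cover. By Theorem 3.3 and mergeability, $\Phi(V)$ is the least cost of an assignment whose clusters are all fair.

The algorithm maintains a laminar family of odd sets, called *blossoms*, which includes all singletons. Each blossom $B$ has a value $y_B$, nonnegative if $|B|>1$. Write $y(X)=\sum_{B\subseteq X}y_B$.

It also maintains extra edges called *shortcuts*. A shortcut joins a point of a blossom, its *owner*, to a token outside that blossom. Let $G^+$ be $G$ with the shortcuts added. An edge *crosses* $B$ if exactly one end lies in $B$, and an exit crosses $B$ if its token lies in $B$. We maintain
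$$c(e)\ \ge\sum_{B\text{ crossed by }e}y_B\qquad\text{for every exit and every edge }e\text{ of }G^+,\tag{1}$$
and call $e$ *tight* if equality holds.

For a blossom $B$ and a token $j\notin B$, define two numbers. An empty minimum is $\infty$.

- $\beta(B,j)$ is the minimum of $y(B-u)+c(e)$. Here $u\in B$, and $e$ is the exit of $u$, an edge $uj$ of $G$, or a shortcut $uj$ whose owner is contained in $B$.
- $\tau(B,j)$ is the minimum of $c(C+j)+c(M)$. Here $C+j$ is a cored part with $C\subseteq B$, and $M$ is a perfect matching of $B\setminus C$ in $G^+$.

**Algorithm 1: Minimum-cost fair assignment.** Start with singleton blossoms and $y=0$. Call the maximal blossoms *nodes*. Maintain a set of tight edges and exits that covers each node at most once. While some node is uncovered, make it the outer root of an alternating tree. Until an augmentation occurs, apply the first applicable step below.

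1. **Augment** if an outer node has a tight exit, or a tight edge to a node outside the tree that is uncovered or covered by an exit.
2. **Grow** the tree if an outer node has a tight edge to any other node outside it.
3. **Shrink** if a tight edge joins two outer nodes. The odd cycle becomes a blossom $W$ with $y_W=0$. For each token $j\notin W$ with $\tau(W,j)<\beta(W,j)$, pick any $u\in W$ and add a shortcut $uj$ with owner $W$ and cost $\tau(W,j)-y(W-u)$.
4. **Expand** a nonsingleton inner node with value $0$, as in Edmonds' algorithm, and delete the shortcuts it owns.
5. **Raise** the outer values and lower the inner ones by the largest common amount that preserves (1) and the sign constraints. If the amount is unbounded, report infeasibility.

Finally, match the remaining points inside each node and replace the shortcuts by the covers they represent.

**Theorem 3.4.** *For a mergeable rule with the exchange property and arbitrary rational costs $c_i(u)$, Algorithm 1 finds a fair assignment of minimum total cost, or reports that none exists. Its running time is $n^l$ times a polynomial in the input size.*

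**Proof Sketch:** An optimal cover of $W+j$ may contain many cores. We prove that all but one of them can be replaced by existing edges of $G^+$, so that $\Phi(W+j)=\min\{\beta(W,j),\tau(W,j)\}$. The difficult case is a core that reaches into the blossom used by another core. We exclude it by averaging two lower bounds. The same replacement procedure proves $\Phi(V)\ge y(V)$, and the final cover attains this bound.

### 3.4 Intractability

**Theorem 3.5.** *If a rule has a nested long edge, it is NP-hard to decide whether some minimum-cost assignment has only fair clusters. If a penalty $g$ has a nested long edge, it is NP-hard to minimize $\sum_i g(C_i)$ over the minimum-cost assignments.*

**Proof Sketch:** We create one center for each triple of a three-dimensional matching instance. Counting forces every cluster to be a copy of one end of the long edge, and the larger end selects the triple.

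## 4 Discussion

For mergeable rules, the boundary of tractability is the same for every cost exponent and for both ways of aggregating deviations. The criterion also applies to individual fairness levels, since each level rule is easy or hard by Theorems 3.3–3.5.

We do not classify nonmergeable rules or sums of arbitrary penalties. For such sums, Theorem 3.5 gives a general hardness condition, and Appendix B.2 settles the convex homogeneous case for two groups. We have not optimized or implemented the algorithm.

## A Complete Proofs

### A.1 Stable functions

Fixing elements to be in or out creates no new long edge, because large weights can impose the same restriction. The next lemma collects background in the spirit of [5, 6]. Part (b) is classical.

**Lemma A.1.**

(a) *Let $h(X),h(Y)<\infty$. Suppose that $h$ is stable, or that $X\subseteq Y$ and $h$ has no nested long edge. Then there are positive weights $\lambda_Q$ on some sets $Q\subseteq X\triangle Y$ of size one or two, summing to $1$ at each element of $X\triangle Y$, such that*
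$$h(Y)-h(X)\ge\sum_Q\lambda_Q\,\bigl(h(X\triangle Q)-h(X)\bigr).$$

(b) *A family has the exchange property if and only if its indicator is stable.*

(c) *Let $h$ be stable, and split its finite-valued sets into two nonempty classes according to whether they contain $u$. Each minimizer $X$ in one class has a minimizer $Y$ in the other with $|X\triangle Y|\le2$.*

(d) *The convolution $X\mapsto\min_{Z\subseteq X}\,h(Z)+h'(X\setminus Z)$ of stable functions is stable.*

*Proof.* (a) Take the convex hull of the points $(\mathbf 1_Z,t)$ with $t\ge h(Z)$ and $X\cap Y\subseteq Z\subseteq X\cup Y$. The vector from the vertex of $X$ to the vertex of $Y$ is a nonnegative combination of the vertical direction and the bounded edges at $X$. Each bounded edge is exposed by a tilt, so it changes at most two elements.

(b) Stability implies exchange by (a). Conversely, let weights $w$ expose a long edge $\{X,Y\}$, and choose $u\in X\triangle Y$ with $|w_u|$ largest. By symmetry, flipping $u$ in $X$ changes the weight by $-|w_u|$. An exchange at $u$ would give a third minimizer.

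(c) Tilt $u$ so that the two minima agree, and apply (a) to $X$ and a minimizer in the other class. Every set $X\triangle Q$ is then a minimizer. Choose $Q\ni u$.

(d) A sum of stable functions on disjoint ground sets is stable, since its sets of minimizers are products. We claim that *linking* two elements $a,b$, that is, passing to $\tilde h(X)=\min\{h(X),h(X+a+b)\}$ on the remaining elements, also preserves stability.

Suppose that, after a tilt, the minimizers of $\tilde h$ form a long edge $\{X,Y\}$. If the same term attains the minimum for both, fixing $a,b$ gives a long edge of $h$. So we may assume that $X$ uniquely minimizes the first term and $Y$ uniquely minimizes the second. If $h$ is finite on a set containing exactly one of $a,b$, then two applications of (c), each with one of $a,b$ fixed, give $|X\triangle Y|\le2$. Otherwise $\{X,Y+a+b\}$ is a long edge of $h$. This proves the claim.

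Now put $h$ and $h'$ on disjoint copies of the ground set. For each element $u$, add the stable indicator of $\{\emptyset,\{u,a\},\{u,b\}\}$, with $a,b$ new, and link $a$ and $b$ to the two copies of $u$. The result is the convolution. ∎

**Lemma A.2.** *Let $C$ be a core, and let $Q$ be $C$ or $C+j$. Let $\mathcal D_Q$ consist of $Q$ and all $X\subseteq Q$ such that $X\cap C$ has a perfect matching. Then $\mathcal D_Q$ has the exchange property.*

*Proof.* The family without $Q$ is a convolution of families $\{\emptyset,Z\}$ with $|Z|\le2$, so it has the property. Let $X$ be one of its members. Then $X$ misses a point of $C$. From $Q$ we may remove any one point of $C$, with or without $j$, which provides the exchanges toward $X$.

For an exchange from $X$ toward $Q$ at $u$, go directly to $Q$ if $|Q\setminus X|\le2$. Otherwise choose $v\in C\setminus X$ with $v\ne u$ and exchange toward $Q-v$. ∎

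### A.2 Proof of Theorem 3.3

Lemma A.1(b) gives (i) $\Rightarrow$ (ii). Under (iii), the fair subsets of a finite set form the convolution of the families $\{\emptyset,Q\}$, for tokens and fair pairs, and $\mathcal D_Q$, for the other basic sets. So (iii) $\Rightarrow$ (i).

Assume (ii). Say that a set *splits* if it is a disjoint union of basic sets. We use the following observation.

(†) If $K$ is factor-critical, $a$ is not a token, and $K+a$ is fair, then $a$ has a neighbor in $K$. Hence $K+a$ has a perfect matching.

This follows from Lemma A.1(a) with $X=\emptyset$. Consequently, if $K$ is factor-critical and has no token, every fair set of the form $K$ or $K+a$ splits.

Let $H$ be a minimal fair set that does not split. Take a largest fair proper subset $U$, a partition of $U$ into basic sets, and a point $r\in H\setminus U$. Put $H'=U+r$. By the choice of $U$ and $H$:

(∗) No set $H''$ with $H'\subseteq H''\subseteq H$ splits.

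In particular, $r$ is not a token. Consider trees whose nodes are disjoint subsets of $H'$, subject to these conditions:

- Outer nodes are factor-critical sets without tokens, possibly singletons.
- Inner nodes are single points of degree two.
- Each tree edge joins an outer node $K$ to an inner node $a$ with $K+a$ fair.
- The rest of $H'$ is a union of sets of the chosen partition.

The single node $\{r\}$ is such a tree. Choose one with the most points and, subject to that, the fewest nodes. Rooting it at an outer node $K$ pairs up all other nodes, so $H'\setminus K$ splits. We establish three facts.

*No outer node is fair.* This follows from (∗).

*No set $K+v$ is fair, where $K$ is outer and $v\in H$ lies outside the tree.* If $v\notin H'$, this would violate (∗). Otherwise $v$ lies in a basic set $Q$ of the partition. Either $Q-v$ splits, which violates (∗), or $Q-v$ is factor-critical without tokens. In the latter case $v$ and $Q-v$ would extend the tree.

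*No edge of $G$ joins two outer nodes.* Such an edge would close an odd cycle of nodes. If an inner node on the cycle is a token, leave it alone and pair up the others along the cycle and away from it. This violates (∗). Otherwise (†) shows that consecutive nodes are joined by edges of $G$, so their union $K^*$ is factor-critical. For each outer node $K$ on the cycle, $K^*\setminus K$ has a perfect matching. Thus $K^*+a$ is fair whenever $K+a$ is and $a\notin K^*$. Shrinking the cycle gives a tree with fewer nodes.

Now choose $u_K\in K$ for each outer node, and apply Lemma A.1(a) to $X=\bigcup_K(K-u_K)$ and $Y=H$. There are more outer nodes than inner ones. Hence some fair set $X\cup Q$ has $u_K\in Q$ for some $K$, with $|Q|\le2$ and no inner node in $Q$.

This set consists of points of outer nodes and at most one point $v$ outside the tree. If it equals $H$, there are no inner nodes, so it is $K$ or $K+v$, which we excluded. Otherwise it splits. No edge of $G$ joins $K$ to the rest of this set, cores are connected, and only $v$ can be a token. So $K$ or $K+v$ is fair, again a contradiction. ∎

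### A.3 The lower bound

In Sections A.3–A.5 we allow additional tokens that belong to no cored part and whose edges have arbitrary nonnegative costs.

The function $\Phi$ is stable by Lemmas A.1 and A.2. Indeed, it is the convolution of the cost functions of individual exits and edges with the indicators of the families $\mathcal D_Q$, tilted by $c_i$, over all cored parts $Q$ and centers $i$. Here we use that each $X\in\mathcal D_Q$ has a cover of cost at most $c_i(X)$.

For a blossom $Z\ni u$, put
$$\mathrm{dep}(u,Z)=\sum_{u\in B\subsetneq Z}y_B,\qquad y^-(Z)=y(Z)-y_Z=y(Z-u)+\mathrm{dep}(u,Z).$$

A *state* on $U\subseteq V$ is a system of blossoms, values and shortcuts within $U$, with $y_B\ge0$ for $|B|>1$, such that:

- **(I1)** Inequality (1) holds within $U$.
- **(I2)** The children of each nonsingleton blossom are joined in an odd cycle by tight edges.
- **(I3)** A shortcut $uj$ has a nonsingleton owner $B$. Its cost is $\Phi(B+j)-y(B-u)$, which is at least $\mathrm{dep}(u,B)$.
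- **(I4)** $\beta(B,j)\le\min\{\Phi(B+j),\tau(B,j)\}$ for every blossom $B$ and token $j\in U\setminus B$.

An optimal cover of $B+j$ is stored with each shortcut.

As in ordinary matching, (I2) gives a tight perfect matching $M(B,u)$ of $B-u$ for every $u\in B$. It crosses each blossom contained in $B-u$ once and crosses no other blossom. Its cost is $y(B-u)$. By (I1) and parity, no perfect matching of $B-u$ in $G^+$ is cheaper.

**Lemma A.3.** *Let $F$ partition $X$ into exits and edges of $G^+$. Suppose that each shortcut in $F$ has its owner inside $X$ and is the only member of $F$ crossing that owner. Then $F$ yields a cover of $X$ of cost at most $c(F)$.*

*Proof.* For each maximal owner $B$ of a shortcut $uj\in F$, the members of $F$ on $B+j$ cost at least $y(B-u)+c(uj)=\Phi(B+j)$. These sets $B+j$ are disjoint. Substitute their stored covers. ∎

In particular, $\Phi(B-u)\le y(B-u)$ and $\Phi(B+j)\le\beta(B,j)$. These conclusions do not use (I4).

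**Layouts.** Let $\top$ be a formal set strictly containing every blossom. A *stub* $(a,Z)$ occupies the point $a$, where $Z$ is $\top$ or a nonsingleton blossom containing $a$. It crosses the blossoms $B$ with $a\in B\subsetneq Z$.

A *layout* partitions $U$ into *pieces*, which are exits, edges of $G^+$ and stubs. Each piece has a *charge*. For an exit or edge the charge is at least its cost, and for a stub it is at least $\mathrm{dep}(a,Z)$. If $x_B$ pieces cross $B$, then
$$\text{total charge}\ \ge\ \sum_B x_By_B,\qquad x_B=1\text{ for singletons}.\tag{2}$$
So a layout that crosses every blossom has charge at least $y(U)$. An uncrossed blossom contains no exit and an odd number of stubs.

**Opening a core.** Let a cored part $C+j$ use center $i$. Choose an edge $ab$ of $G$ inside $C$, and let $Z$ be the smallest blossom containing both ends, or $\top$ if there is none. We have
$$c_i(a)+c_i(b)\ge c(ab)\ge\mathrm{dep}(a,Z)+\mathrm{dep}(b,Z).$$
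Name the ends so that $c_i(a)\ge\mathrm{dep}(a,Z)$. Replace the part by three things: the stub $(a,Z)$, charged $c_i(a)+c_i(j)$; a perfect matching of $C-a$ in $G$, charged according to $c_i$; and the exit of $j$, charged $0$.

This *opening* is *standard* if $C\subseteq Z$. A standard opening exists because $C$ is connected.

**Peeling.** Open every core of a cover $P$, obtaining a layout $F_0$ of charge $c(P)$. A *peeling step* applies to an inclusion-minimal uncrossed blossom $D$ that contains no nonstandard stub. Let $T$ be the set of tokens outside $D$ whose cores in $P$ lie inside $D$.

Choose $j\in T$ with $\beta(D,j)$ at most the charge inside $D$, and let $u,e$ attain $\beta(D,j)$. Replace the pieces inside $D$ by $M(D,u)$ and $e$, removing the exit of $j$ if $e$ is an edge. Charge any surplus to $e$, so that the total stays $c(P)$.

The following properties are immediate.

- **(P1)** A step at $D$ leaves $D$ and every blossom inside it crossed. It does not change $x_B$ for $B$ disjoint from $D$. Hence later steps never occur at or inside $D$.
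- **(P2)** An edge or stub crossing $B$ survives every step at a blossom that does not contain $B$.
- **(P3)** The token of a core remains an exit until a step at a blossom containing that core joins it to that blossom. In particular, the token of a surviving stub is an exit.

**Lemma A.4.** *In every state, the peeling step can always be carried out, and $\Phi(U)\ge y(U)$.*

*Proof.* Use induction on the number of nonsingleton blossoms. The second claim follows from the first: open an optimal cover in the standard way, peel until every blossom is crossed, and apply (2).

Consider a step at $D$. Earlier steps were inside $D$ or disjoint from it. By (P2), no edge or stub has ever crossed $D$. So the charge $\gamma$ inside $D$ is the same as in $F_0$, and all tokens of $T$ are still exits. The cores of the stubs of $F_0$ in $D$ lie inside $D$, and restoring them gives a cover of $D\cup T$. Thus $\gamma\ge\Phi(D\cup T)$.

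The blossom $D$ contains a stub, whose token is an exit, so $T\ne\emptyset$. Also $\gamma\ge y^-(D)$, because all blossoms strictly inside $D$ are crossed. We are therefore done unless $\beta(D,j)>y^-(D)$ for all $j\in T$.

In that case, fix $u\in D$. On $(D-u)\cup T$, keep the blossoms contained in $D-u$ and their shortcuts within this set, and give the singletons of $T$ value $0$. This is a state. The only nontrivial check is (I1) for an edge $vj$ with $v\in D-u$ and $j\in T$, and there
$$c(vj)\ge\beta(D,j)-y(D-v)>\mathrm{dep}(v,D).$$
By induction,
$$\Phi((D-u)\cup T)\ge y(D-u)\ge\Phi(D-u).$$

Adding tokens never increases $\Phi$. So the empty set minimizes the stable function $Z\mapsto\Phi((D-u)\cup Z)$ among the subsets of $T+u$ that avoid $u$. By Lemma A.1(c), some minimizer containing $u$ uses at most one token of $T$. Hence, for some $j\in T$,
$$\gamma\ge\Phi(D\cup T)=\Phi(D+j)\ge\beta(D,j),$$
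where the last step is (I4). ∎

### A.4 Evaluating a new blossom

Given a core $C$, call a blossom $D$ *soft* if $C\cap D$ is nonempty and has a perfect matching in $G$.

**Lemma A.5.** *If $D$ is soft, then $C$ has an opening with its stub at some $a\in D$ that crosses every blossom $B\ni a$, except possibly those with $B\supsetneq D$ and $|B\cap C|$ odd.*

*Proof.* In a perfect matching of $C\cap D$, choose an edge whose smallest enclosing blossom $Z$ is inclusion-maximal. Open $C$ at this edge. The stub crosses every $B$ with $a\in B\subsetneq Z$. The matching of $C-a$ crosses every $B\ni a$ with $|B\cap C|$ even. Finally, if $Z\subseteq B\subseteq D$, the matching of $C\cap D$ does not cross $B$, by the choice of $Z$. So $|B\cap C|$ is even. ∎

**Lemma A.6.** *Suppose that a Shrink step adds $W$ to a state, and let $j_0\notin W$ be a token. Let $\beta=\beta(W,j_0)$ and $\tau=\tau(W,j_0)$, computed before $W$ receives shortcuts. Then $\Phi(W+j_0)=\min\{\beta,\tau\}$. If $\tau<\beta$, then $\tau\ge y^-(W)$, and a cover of cost $\tau$ can be constructed.*

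*Proof.* Work on $W+j_0$ with the blossoms contained in $W$, their shortcuts within this set, and the singleton $\{j_0\}$. For a real number $\theta\le\beta$, set
$$y_W=\max\{0,\theta-y^-(W)\},\qquad y_{\{j_0\}}=\min\{0,\theta-y^-(W)\}.$$
Then $y(W+j_0)=\theta$, and (I1) holds by the definition of $\beta$. So every layout of charge less than $\theta$ leaves some blossom uncrossed.

Deleting $W$ from the family gives a state, so peeling is available strictly inside $W$. Taking $\theta=\min\{\beta,y^-(W)\}$, Lemma A.4 gives $\Phi(W+j_0)\ge\min\{\beta,y^-(W)\}$. The claim $\tau\ge y^-(W)$ will therefore follow from the claimed equality.

**Part 1: $\Phi(W+j_0)\le\min\{\beta,\tau\}$.** The bound $\beta$ follows from Lemma A.3. Suppose that $\tau<\beta$, fix $\theta$ with $\tau<\theta\le\beta$, and let $C$ and $M$ attain $\tau$.

Call a blossom in $W$ *good* if it is disjoint from $C$ and $M$ crosses it exactly once. Inside each maximal good blossom $B$, entered at $u$, substitute $M(B,u)$. This does not increase the cost, and now every blossom inside a good one is good. By Lemma A.3, it suffices to show that every shortcut in $M$ has a good owner.

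Suppose that $e=uj\in M$ has an owner $D_0$ that is not good. Obtain $Q$ from $M$ by replacing $e$ with the stub $(u,D_0)$ and the exit of $j$. By (I3), the cost of $e$ pays for them. Call a blossom in $W$ *bare* if $Q$ does not cross it. There are two kinds.

- A bare $B$ that does not contain $D_0$ is not crossed by $M$. So $|B\cap C|$ is odd.
- A bare $B\supseteq D_0$ is crossed in $M$ by $e$ alone. So $|B\cap C|$ is even, and it is nonzero because $B$ is not good.

No bare $B$ contains $C$. Such a $B$ would be of the first kind and different from $W$. The part $C+j_0$ and the edges of $M$ inside $B$ would cost at least $\tau(B,j_0)\ge\beta(B,j_0)$. Substituting the pieces that attain $\beta(B,j_0)$, and keeping the rest of $M$, would give a layout of charge at most $\tau$ without stubs. By parity it would cross every blossom, which is impossible.

We now open $C$. Its matching crosses every bare blossom that avoids the stub of $C$ and is not soft. If no bare blossom is soft, use a standard opening, whose stub crosses the remaining bare blossoms.

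Otherwise, the soft bare blossoms all contain $D_0$. Apply Lemma A.5 to the smallest one, $D$. Every soft bare blossom contains the new stub, and every bare blossom above $D$ meets $C$ evenly. So again all bare blossoms are crossed.

In either case, $Q$ and the opening form a layout of charge at most $\tau$ that crosses every blossom. This is a contradiction.

**Part 2: $\Phi(W+j_0)\ge\min\{\beta,\tau\}$.** Let $P$ be a cover of $W+j_0$ with $c(P)<\beta$, and fix $\theta$ with $c(P)<\theta\le\beta$. We show that $\tau\le c(P)$.

*Counting stubs.* Open all cores in the standard way, and peel strictly inside $W$, in any order, for as long as possible. At the end $W$ is uncrossed. So a stub remains, and the only exit is $j_0$.

The number of exits minus the number of stubs starts nonnegative and ends nonpositive. Each step destroys at least one stub and at most one exit. Thus each step destroys exactly one of each and creates no exit.

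That exit is the token of the destroyed stub. Indeed, by induction, the token of every other core in the peeled blossom was joined by an earlier step, and so lies inside the blossom. The token of the last stub is an exit, so it is $j_0$. We conclude:

(★) $P$ has a part $C+j_0$, whose stub is the only one to survive. At every stage, each minimal uncrossed blossom contains exactly one stub. If that blossom is not $W$, peeling it creates an edge to that stub's token.

Begin by peeling only blossoms disjoint from $C$, for as long as possible. These steps do not depend on how $C$ is opened. Let $Q$ be the resulting pieces on $W\setminus C$. If $Q$ has no stub, the process has ended, by (★). Then $Q$ is a perfect matching of $W\setminus C$, and $\tau\le c(P)$ as required.

Suppose that $Q$ has a stub. Then another step follows, at a blossom that is soft and not crossed by $Q$. Let $D$ be a minimal blossom with these two properties. Since $|D\setminus C|$ is odd, $D$ contains a stub of $Q$. We construct two layouts whose average contradicts (2).

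*The first layout.* Add to $Q$ the opening of Lemma A.5, with its stub at $a\in D$. Peel blossoms that avoid $a$ for as long as possible, obtaining $F'$.

No step occurs inside $D$. By (P1), the first such blossom would be uncrossed by $Q$ and by the matching of $C-a$. It would meet $C$, by the construction of $Q$, and so would be soft. This contradicts the minimality of $D$. Hence the stub of $Q$ in $D$ survives, and the exit of its token crosses $W$.

By Lemma A.5 and (P2), the blossoms uncrossed by $F'$ form a chain
$$D\subsetneq B_1\subsetneq\dots\subsetneq B_m\subsetneq W,$$
with $m\ge1$. The blossom $B_1$ contains an odd number of stubs, and at least two. So it contains the stubs of two cores $C_1,C_2$ other than $C$, and therefore contains these cores. Their tokens $j_1,j_2$ are exits of $F'$ and lie in $W\setminus B_m$.

*The second layout.* Add a standard opening of $C$ to $Q$. Peel blossoms that do not contain $B_1$ for as long as possible, obtaining $F''$. Its uncrossed blossoms all contain $B_1$. Let $D^*$ be the smallest one. By (★), $D^*$ contains exactly one stub.

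So the stub of $C_1$, say, was destroyed by a step strictly inside $B_1$. That step created an edge to $j_1$, which crosses every $B_t$ and survives by (P2). Hence $j_1\in D^*$ and $D^*\supsetneq B_m$.

We claim that $F''$ crosses each $B_t$ at least twice. If the stub of $C_2$ was also destroyed, the edge to $j_2$ is a second crossing, and $j_2\in D^*$. Otherwise $B_t$ contains exactly one stub and no exit, so an even number of edges cross it.

Next we claim that $F'$ crosses at least twice each blossom $B$ that $F''$ leaves uncrossed. Since $B\supseteq D^*$, the exit of $j_1$ crosses $B$. If $j_2\in B$, so does the exit of $j_2$.

Suppose that $j_2\notin B$. Then $D^*\ne W$, and its stub is that of $C_2$. Peeling $D^*$ in $F''$ creates an edge to $j_2$. The next minimal uncrossed blossom contains $D^*$ and $j_2$, hence contains $B$, and it has exactly one stub by (★). Thus $B$ contains at most two stubs of $F''$, and by parity it contains only that of $C_2$. So the standard stub of $C$ lies outside $B$. The matching of that opening does not cross $B$, by (P2), and therefore $|B\cap C|$ is even. Lemma A.5 and (P2) now give the second crossing in $F'$.

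*Averaging.* The crossing numbers of the two layouts satisfy $x'_B+x''_B\ge2$ for every blossom, with equality for singletons. By (2), $2c(P)\ge2\theta$, a contradiction. ∎

### A.5 Proof of Theorem 3.4

The initial system is a state. We check that each step preserves this.

For Shrink, Lemma A.6 gives (I3) and (I4). A new shortcut $uj$ satisfies (I1), because its cost is at least $\mathrm{dep}(u,W)$, while $y_W=0$ and $\sum_{A\ni j}y_A\le0$. While a blossom exists, the values and edges strictly inside it do not change, nor do the shortcuts owned by it or by blossoms inside it. So (I3) and (I4) persist.

When an inner node $B$ is expanded, neither of its two tree edges is a shortcut owned by $B$. Such an edge $uj$ would be tight, so
$$c(uj)=\mathrm{dep}(u,B)+\sum_{A\ni j}y_A.$$
By (I3) the last sum would be nonnegative, making the exit of $j$ tight. But $j$ lies in an outer node, so Augment would have applied first. Thus deleting the shortcuts affects neither the tree, nor the matching, nor the cycle of any blossom. The other steps preserve the invariants as in Edmonds' algorithm.

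An unbounded Raise makes $y(V)$ unbounded, so $\Phi(V)=\infty$ by Lemma A.4. Otherwise all nodes are eventually covered. For each node $B$ covered at $u$, add $M(B,u)$. Every blossom is now crossed exactly once and every piece is tight, so the total cost is $y(V)$. Lemma A.3 gives a cover of at most this cost, and Lemma A.4 shows that it is optimal.

There are at most $|V|$ augmentations. Between two of them, Grow and Shrink enlarge the set of points in outer nodes, and Expand removes only blossoms that predate the tree. Each bounded Raise enables another step. So there are $O(|V|^2)$ steps. After scaling the input to integers, each step adds $O(\log|V|)$ bits to the numbers involved.

It remains to compute $\tau(W,j)$. Whether $C+j$ is a cored part depends only on $j$ and the pattern $q$ of $C$. For each admissible $q$ and each center $i$, add to $G^+[W]$ exactly $q_a$ new vertices for each attribute value $a$. Join them to every point $u\in W$ with value $a$, at cost $c_i(u)$. Find a minimum-cost perfect matching and add $c_i(j)$. The least result is $\tau(W,j)$. This takes at most $k(n+1)^l$ matching computations. ∎

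### A.6 Proofs of Theorems 3.5 and 3.1

*Proof of Theorem 3.5.* Let $h$ be the penalty or the indicator of the rule, and let weights $w$ expose a long edge $X\subset Y$. Take a three-dimensional matching instance with $k$ triples over three sets of size $q$, in which every element occurs in a triple. Create one center per triple. Associate each $u\in Y\setminus X$ with one of the three sets, using all three.

We create copies of the points of $Y$, with the same attribute values. Each copy has a list of centers.

- For $u\in X$, create one copy per center, listing only that center.
- For $u\in Y\setminus X$, create one copy per element of its associated set, listing the triples that contain that element.

Place center $t$ at the unit vector $e_t\in\{0,1\}^{2k}$. Place each point at the indicator vector of its list, padded in the last $k$ coordinates to have exactly $k$ ones. Its Hamming distance is $k-1$ to listed centers and $k+1$ to the others. So, in the Hamming or the Euclidean metric and for every $p$, the minimum-cost assignments are exactly those that respect the lists.

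In such an assignment, center $t$ receives a copy of a set $Z_t$ with $X\subseteq Z_t\subseteq Y$. Each $u\in Y\setminus X$ lies in exactly $q$ of these sets. Hence $\sum_t w(Z_t)=q\,w(Y)+(k-q)\,w(X)$, and therefore
$$\sum_t h(Z_t)\ \ge\ q\,h(Y)+(k-q)\,h(X).$$
Equality holds exactly when every $Z_t$ is $X$ or $Y$. In that case the triples with $Z_t=Y$ form a perfect matching. Conversely, every perfect matching gives such an assignment. ∎

*Proof of Theorem 3.1.* If $R$, or some level rule of $g$, lacks the exchange property, it has a nested long edge by Theorem 3.3. The Pareto front then decides the NP-hard question of Theorem 3.5.

For the algorithms, first let $p$ be finite and put $c_i(u)=d^p(u,s_i)$. It suffices to find a cheapest assignment for each possible bound on unfairness and to discard the dominated ones. For $\mathrm{Worst}_g$ there are at most $(n+1)^l$ bounds, and Theorem 3.4 applies to each level rule.

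For the deviation objectives, try each bound $F\in\{0,\dots,n\}$, using extra vertices as in [14].

- For $\mathrm{Total}_R$, add $F$ tokens, each joined to every real point $u$ at cost $\min_i c_i(u)$.
- For $\mathrm{Max}_R$, add $F$ tokens per center $i$, each joined to every real point $u$ at cost $c_i(u)$.

The points matched to these tokens are the ones removed in the definition of $\mathrm{dev}_R$. So the cheapest cover gives the cheapest assignment within the bound.

For $p=\infty$, try each radius, with cost $0$ within the radius and cost $1$ outside it. ∎

## B Analyzing Fairness Objectives

### B.1 Bounds on proportions

**Proposition B.1.** *Let $\Pi$ be a rational polytope of proportion vectors. Call a cluster fair if it is empty or its proportions lie in $\Pi$. This mergeable rule has the exchange property if and only if all vertices of $\Pi$ lie in $\{0,\frac12,1\}^l$.*

*Proof.* Every vertex is the proportion vector of a fair set. Under the exchange property, Lemma A.1(a) with $X=\emptyset$ writes it as a convex combination of the proportion vectors of tokens and fair pairs. Being a vertex, it equals one of them.

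Conversely, write the pattern of a fair set as a nonnegative combination of the vertices. Spreading each coefficient evenly over the relevant points or pairs gives a fractional partition of the set into tokens and fair pairs. An extreme such partition consists of disjoint tokens, pairs, and odd cycles with weight $\frac12$ on each edge. Each cycle is fair by convexity. Either it is a core, or it splits into a token and pairs. Now apply Theorem 3.3. ∎

Thus requiring Balance at least $t$ is NP-hard for every rational $0<t<1$. Capping every group's share at $\frac12$ is tractable.

### B.2 Sums of convex penalties for two groups

**Proposition B.2.** *Let $g:\mathbb R_{\ge0}^2\to\mathbb R$ be convex, positively homogeneous, and rational on integer points. Either the Pareto front for $\sum_i g(C_i)$ is NP-hard to compute, or this objective is a nonnegative multiple of the sum of imbalances plus a term independent of the assignment.*

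*Proof.* By Theorem 3.5, we may assume that $g$ has no nested long edge. Put $\delta=g(1,0)+g(0,1)-g(1,1)\ge0$. Apply Lemma A.1(a) from $\emptyset$ to a set with pattern $x$. The mixed pairs have total weight at most $\min\{x_1,x_2\}$, so
$$g(x)\ge x_1g(1,0)+x_2g(0,1)-\delta\min\{x_1,x_2\}.$$
Subadditivity gives the reverse inequality. Finally, $2\min\{x_1,x_2\}=x_1+x_2-|x_1-x_2|$. ∎

### B.3 A tractable rule that is not coverable

The red and blue rule of Section 3.2 has the exchange property by Theorem 3.3. Consider it on three red points and one blue point $b$.

In the terminology of [16, Definitions 9 and 10], the full set is reachable from $\emptyset$ through a red pair. Coverability would require an even delta-matroid containing both $\emptyset$ and the full set. By exchange at $b$, it would contain a pair $\{r,b\}$ with $r$ red. This pair is unfair, so coverability would further require $\{r\}$ to be fair, which it is not.
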